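# Finite Element Analysis of the Nash Equilibrium of a Bi-objective Stokes Control Problem with Non-matching Control Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players apply forces throughout a Stokes flow in a convex polygon or polyhedron and track different divergence-free targets. Each uses piecewise polynomials of degree $k$ on a separate quasi-uniform mesh of size about $H$. We ask whether the discrete Nash equilibrium converges uniformly in $\varepsilon$, the control cost times the squared viscosity, for sufficiently smooth data and a fixed ratio of the two costs. On equal meshes the velocity error is $O(H^2)$ for all $\varepsilon$. On different meshes a spurious velocity can appear. If the meshes fit together along blocks of size $L\gg H$ and have separated faces inside them, its norm has the exact order
$$\frac{H^{k+3}}{\varepsilon+H^{2k+6}/L^{2k+2}}.$$
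This holds for nondegenerate targets and a sufficiently fine divergence-free state solver, with $\varepsilon\le H^4$ if $k=0$. For arbitrary mesh pairs, the velocity converges when $\varepsilon\gg H^{k+3}$ ($k\ge1$) or $\varepsilon\gg H^{8/3}$ ($k=0$), and planar examples show that both exponents are optimal. We also identify a regime in which an inactive $L^2$-norm state constraint becomes active at every discrete equilibrium.

## 1 Introduction

Nash equilibria describe control problems in which several agents steer one state towards different targets. Their computation for linear partial differential equations goes back to Ramos, Glowinski and Periaux [13], and Rahman and Borzì [11] developed a finite element multigrid scheme for elliptic games. Ramos [12] showed that games with a common observation are equivalent to single minimization problems.

For the Stokes system, Buda, Rathish Kumar and Rathi [2] give each player a separate control triangulation. They state a velocity error bound $C(h^{l+2}+h_{U_1}^{k+2}+h_{U_2}^{k+2})$, in which the two triangulations enter only through their sizes. The dependence of $C$ on control cost and viscosity is not tracked, while their experiments use Reynolds numbers up to 1200.

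Such dependence has been studied for a single objective. Gaspoz, Kreuzer, Veeser and Wollner [5] prove quasi-best approximation with a constant of order $\alpha^{-1/2}$, which becomes independent of the cost $\alpha$ on fine meshes. Langer, Löscher, Steinbach and Yang [9] obtain second-order accuracy for $\alpha=h^4$. Neither treats two competing control spaces.

In this work we ask: *does the position of one player's mesh relative to the other's matter?* At equilibrium the players exert large opposite forces that nearly cancel, and fields on different meshes cannot cancel to the same degree. We determine the size of the resulting velocity. For instance, take smooth nondegenerate data, quadratic controls and exact state solves on the unit square. Uniform grids with $n$ and $2n$ cells per side converge uniformly in $\varepsilon$. With $n$ and $n+1$ cells, the worst error is at least of order $n^5$. We know of no earlier analysis of this effect.

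Section 2 formulates the game. Section 3 contains three main results: an upper bound for all mesh pairs, the two-sided estimate, and the failure of the state-constrained scheme. Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation: A Two-Player Stokes Game

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_O$ for the norm of $L^2(O)$. Let $V$ be the space of divergence-free fields in $H_0^1(\Omega)^d$. Define $Sf\in V$ by
$$(\nabla Sf,\nabla\varphi)=(f,\varphi)\qquad\forall\varphi\in V.$$
The operator $S$ is compact and self-adjoint on $L^2(\Omega)^d$, with kernel $\nabla H^1(\Omega)$. Convexity gives $\|Sf\|_{H^2}\le C\|f\|$ [4, 8]. Also, $S(-\Delta\varphi)=\varphi$ for $\varphi\in V\cap H^2$.

### 2.1 The Nash control problem

We consider the game of [2] with identity control operators and no source. Controls $v_1,v_2\in L^2(\Omega)^d$ produce the velocity $y=\nu^{-1}S(v_1+v_2)$. Player $i$ minimizes
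$$\mathcal J_i=\tfrac12\|y-y_{i,d}\|^2+\tfrac{\alpha_i}2\|v_i\|^2,\qquad y_{i,d}\in V\cap H^2(\Omega)^d .$$

**Definition 2.1.** A pair $(u_1,u_2)$ is a *Nash equilibrium* if neither player can lower their cost by changing only their own control. In the *state-constrained game*, the pair and its deviations must also satisfy $\|y\|\le\gamma$.

The constraint is imposed only in Theorem 3.3.

### 2.2 Optimality condition

Set
$$\varepsilon=\frac{\nu^2\alpha_1\alpha_2}{\alpha_1+\alpha_2},\qquad \theta_i=\frac{\varepsilon}{\nu^2\alpha_i},$$
so that $\theta_1+\theta_2=1$. The targets and the $\theta_i$ are fixed, and $\varepsilon>0$ varies. Put
$$m=\theta_1y_{1,d}+\theta_2y_{2,d},\qquad \delta=\theta_1\theta_2(y_{1,d}-y_{2,d}),\qquad g=S\delta .$$
By convexity, equilibria are characterized by the first-order conditions. In terms of $w_i=\varepsilon u_i/\nu$, these read
$$w_i=\theta_iS(y_{i,d}-y),\qquad \varepsilon y=S(w_1+w_2).\tag{2.1}$$
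Hence the equilibrium is unique, and $y=(\varepsilon+S^2)^{-1}S^2m$. Since $m=S(-\Delta m)$, the spectral theorem gives
$$\|m-y\|\le\sqrt\varepsilon\,\|\Delta m\|,\qquad \|S(m-y)\|\le\varepsilon\|\Delta m\|.\tag{2.2}$$
Thus $y\to m$, $w_1\to g$ and $w_2\to-g$ as $\varepsilon\to0$.

## 3 Discrete Game and Finite Element Approximation

### 3.1 Finite element approximation

Let $\mathscr T_1,\mathscr T_2$ be conforming simplicial meshes of sizes $H_1,H_2$, and let $H=\max(H_1,H_2)\le1$. Every element is assumed to contain a ball of radius $\varrho H$, with $\varrho>0$ fixed. Player $i$ uses the space $U_i$ of discontinuous vector fields of degree at most $k$ on $\mathscr T_i$. Its $L^2$-projection is $P_i$.

Let $S_h$ be the Galerkin approximation of $S$ by a conforming inf-sup stable pair on a quasi-uniform mesh of size $h\le H$. We allow $h=0$, meaning $S_h=S$. The operator $S_h$ is self-adjoint, and $\|\nabla S_hf\|^2=(f,S_hf)$. With $g_h=S_h\delta$, we assume throughout that
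$$\|(S-S_h)f\|\le Ch^2\|f\|,\qquad g\in H^{k+1}(\Omega)^d,\qquad \|g-g_h\|\le Ch^{k+1}.\tag{3.1}$$
For $k\le1$ this is automatic with Taylor–Hood or Mini elements. For $k\ge2$ it holds with Taylor–Hood velocities of degree at least $k$, provided $g\in H^{k+1}$ and its pressure is in $H^k$.

The discrete optimality system is
$$w_{i,h}=\theta_iP_iS_h(y_{i,d}-y_h),\qquad \varepsilon y_h=S_h(w_{1,h}+w_{2,h}).\tag{3.2}$$
Let $K=S_h(\theta_1P_1+\theta_2P_2)S_h$. The unique solution has $y_h=\bar y_h+e$, where
$$(\varepsilon+K)\bar y_h=Km,\qquad (\varepsilon+K)e=S_h(P_1-P_2)g_h.\tag{3.3}$$
We call $e$ the *spurious velocity*. It vanishes if the meshes coincide or the targets coincide. Its norm is nonincreasing in $\varepsilon$.

**Definition 3.1.** The solver is *solenoidal* if $h=0$, or if both of the following hold:

- Discretely divergence-free velocities belong to $V$.
- Every $\varphi\in V\cap C_c^\infty$ has a divergence-free discrete approximation $\varphi_h$, supported within distance $Ch$ of $\operatorname{supp}\varphi$, with $\|\varphi-\varphi_h\|+h\|\nabla(\varphi-\varphi_h)\|\le Ch^2\|\varphi\|_{H^2}$.

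Planar Scott–Vogelius elements of degree at least two on barycentric refinements are solenoidal. One takes the curl of the Hsieh–Clough–Tocher interpolant of the stream function; see [6].

**Definition 3.2.** Fix $\beta\in(0,1)$ and let $H\le L\le\operatorname{diam}\Omega$.

- A *block of size $L$* for $\mathscr T_j$ is an open convex set $M$ of diameter at most $L$ that contains a ball of radius $\beta L$, and whose closure is a union of elements of $\mathscr T_j$.
- Its *inner faces* are the $(d-1)$-dimensional faces of $\mathscr T_j$ that meet $M$.
- A face $F$ of $\mathscr T_j$ is *exposed* if some ball $B_F$ of radius $\varrho H$, centred on $F$, meets no other face of $\mathscr T_j$ and no face of the other mesh.

We use one geometric condition for lower bounds and one for upper bounds.

**(E)** There are disjoint blocks of size $L$ for $\mathscr T_j$ whose inner faces are exposed and whose union $\Lambda$ satisfies $\|\nabla^k\operatorname{curl}g\|_\Lambda\ge\beta\|\nabla^k\operatorname{curl}g\|>0$.

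**(C)** Up to a null set, $\Omega$ is partitioned into sets that are blocks of size $L$ for both meshes. All inner faces of both meshes are exposed. Every other interior face of $\mathscr T_1$ is a union of faces of $\mathscr T_2$.

If $\mathscr T_2$ refines $\mathscr T_1$, then (C) holds with $L=H$, after decreasing $\varrho$ and $\beta$. If all interior faces are exposed, it holds with the single block $\Omega$.

**Remark 3.1.** We call the targets *nondegenerate* if $\nabla^k\operatorname{curl}g\ne0$. For $k\le2$ this just means $y_{1,d}\ne y_{2,d}$. Indeed, if $\operatorname{curl}g$ is affine, then $\Delta g$ is constant and $g=S(-\Delta g)=0$. For every $k$, smooth nondegenerate data are given by $\delta=-\Delta\varphi$ with $0\ne\varphi\in V\cap C_c^\infty$.

### 3.2 *A Priori* Estimates

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\Omega,k,\varrho,\beta,\theta_i$, the targets and the constants of the solver. They do not depend on $\varepsilon,H,L$ or $h$.

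**Theorem 3.1.** *For all mesh pairs and all $\varepsilon>0$, we have $\|y-\bar y_h\|\lesssim H^2$ and*
$$\|e\|\lesssim\begin{cases}H^{k+3}\varepsilon^{-1},&k\ge1,\\ H^2\varepsilon^{-3/4}+H^3\varepsilon^{-1},&k=0.\end{cases}\tag{3.4}$$

In particular $\|y-y_h\|=\|e\|+O(H^2)$, uniformly in $\varepsilon$.

**Theorem 3.2.** *Put $\sigma=H^{k+3}/L^{k+1}$. There are $c_0,c_1>0$, with $c_0$ depending only on $\Omega,k,\beta,g$, such that the following hold for $h\le c_1H$ and all $\varepsilon>0$.*

*(a) If (E) holds and $H_j\le c_0L$, then*
$$\|e\|\gtrsim\frac{H^{k+3}}{\varepsilon+\sigma^2+h^4}.$$
*For a solenoidal solver, the term $h^4$ can be omitted.*

*(b) If (C) holds and the solver is solenoidal, then (3.4) holds with $\varepsilon+\sigma^2$ in place of $\varepsilon$.*

*(c) Let $h=0$ and $H_j\le c_0L$. Suppose (E) holds with "exposed" weakened to "not contained in the union of the faces of the other mesh". Then $\sup_\varepsilon\|e\|\gtrsim L^{2k+2}/H^{k+3}$.*

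Combining (a) and (b), and using $\sigma\le H^2$ when $k=0$, gives the exact order.

**Corollary 3.1.** *Assume (C), nondegenerate targets, $\min(H_1,H_2)\le c_0L$, and a solenoidal solver with $h\le c_1H$. If $k=0$, let $\varepsilon\le H^4$. Then*
$$\|e\|\asymp\frac{H^{k+3}}{\varepsilon+H^{2k+6}/L^{2k+2}}.$$
*As $H\to0$, the velocity converges uniformly in $\varepsilon$ if and only if $L^{2k+2}=o(H^{k+3})$. This is impossible for $k\le1$.*

A bound on the state norm prevents blow-up, but it does not restore convergence.

**Theorem 3.3.** *Let $\gamma>\|m\|$, and suppose $\nabla^k\operatorname{curl}S(y_{1,d}-ty_{2,d})\ne0$ for all $t>0$. Consider a sequence with $H\to0$ and $\varepsilon=o(H^{k+3})$. Assume that all interior faces of $\mathscr T_1$ are exposed, and that the solver is solenoidal with $h\le c_1H$.*

*The continuous state-constrained game has exactly one equilibrium, namely (2.1), and its constraint is inactive. The discrete state-constrained game has equilibria, and for small $H$ all of them satisfy $\|y_h\|=\gamma$. For every choice of discrete equilibria,*
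$$y_h\rightharpoonup0\ \text{ in }L^2,\qquad \|y-y_h\|^2\to\gamma^2+\|m\|^2.$$

We will need five lemmas and some auxiliary quantities. Give $U_1\times U_2$ the squared norm $\sum_i\theta_i^{-1}\|v_i\|^2$ and let $Tv=S_h(v_1+v_2)$. Then $K=TT^*$. Define
$$\mathcal E(x)^2=((\varepsilon+K)x,x)=\varepsilon\|x\|^2+\sum_i\theta_i\|P_iS_hx\|^2 .$$
By (3.3), the auxiliary controls
$$z_1=P_1(g_h-\theta_1S_he),\qquad z_2=P_2(-g_h-\theta_2S_he)\tag{3.5}$$
satisfy $Tz=\varepsilon e$. Finally, for a block $M$ let
$$D_M(v)=\operatorname{dist}_{L^2(M)}\big(v,\ \mathbb P_k^d+\nabla H^1(M)\big),$$
where $\mathbb P_k$ denotes the polynomials of degree at most $k$.

#### 3.2.1 Proof of the Main Results

**Lemma 3.1 (Energy bounds).** *For all $x\in L^2(\Omega)^d$,*
$$\|Sx\|+\|S_hx\|\lesssim\mathcal E(x)+H^2\|x\|.\tag{3.6}$$
*Moreover,*
$$\mathcal E(e)^2\lesssim\begin{cases}H^{k+3}\|e\|,&k\ge1,\\ H^{8/3}\|e\|^{2/3}+H^3\|e\|,&k=0.\end{cases}\tag{3.7}$$

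*Proof.* We have
$$\|(I-P_i)S_hx\|\lesssim H\|\nabla S_hx\|\le H\|x\|^{1/2}\|S_hx\|^{1/2}.\tag{3.8}$$
Young's inequality and (3.1) give (3.6). Testing (3.3) with $e$ gives
$$\mathcal E(e)^2=\sum_i(-1)^i\big((I-P_i)g_h,(I-P_i)S_he\big)\lesssim H^{k+1}\sum_i\|(I-P_i)S_he\|.$$
For $k\ge1$, the last norms are $O(H^2\|e\|)$ by $H^2$-regularity and (3.1). For $k=0$, (3.6) and (3.8) give
$$\mathcal E(e)^2\lesssim H^2\|e\|^{1/2}\mathcal E(e)^{1/2}+H^3\|e\|,$$
and Young's inequality finishes the proof. ∎

The next lemma is the central step. Two forces can nearly cancel in a block only if they are close to one polynomial there, up to gradients.

**Lemma 3.2 (Rigidity).** *Let $M$ be a block of size $L$ for $\mathscr T_j$ with exposed inner faces. Let the solver be solenoidal, with $h/H$ sufficiently small. Then*
$$D_M(v_j)\lesssim\sigma^{-1}\|S_h(v_1+v_2)\|_M\qquad\forall(v_1,v_2)\in U_1\times U_2 .$$

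*Proof. Step 1: one face.* Let $v=v_1+v_2$, let $F$ be an inner face, and put $B=B_F$. Then $v|_B$ belongs to the finite-dimensional space $Z$ of fields that have degree at most $k$ on each half of $B$. Write $|v|_B=\operatorname{dist}_{L^2(B)}(v,\nabla H^1(B))$.

Suppose an element of $Z$ is orthogonal to all smooth divergence-free fields supported in the concentric ball $\frac12B$. Then its two polynomial pieces are curl-free and its tangential jump vanishes, so it is a gradient on $B$. Finitely many such test fields therefore define a norm on $Z$ modulo gradients. By scaling, there is a divergence-free $\varphi\in C_c^\infty(\frac12B)^d$ with
$$(v,\varphi)\ge|v|_B,\qquad\|\varphi\|_{H^2}\lesssim H^{-2}.$$

Take $\varphi_h$ from Definition 3.1, or $\varphi_h=\varphi$ if $h=0$. For small $h/H$, the field $\varphi-\varphi_h$ is divergence-free and supported in $\frac34B$. Hence
$$|(v,\varphi-\varphi_h)|\le C(h/H)^2|v|_B\le\tfrac12|v|_B.$$
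An inverse inequality on the state mesh now gives
$$\tfrac12|v|_B\le(v,\varphi_h)=(\nabla S_hv,\nabla(\varphi_h-\varphi))-(S_hv,\Delta\varphi)\lesssim H^{-2}\|S_hv\|_B .$$

*Step 2: jumps.* Let $[\cdot]$ be the jump across $F$ and $n_F$ a unit normal. Put
$$J_F^2=H\|[v_j]\times n_F\|_F^2+\sum_{|\mu|<k}H^{2|\mu|+3}\|[\partial^\mu\operatorname{curl}v_j]\|_F^2 .$$
The jumps are polynomials, so $F$ may be replaced by $F\cap B$ at the cost of a constant. There they equal the jumps of $v$, and they define a seminorm on $Z$ that vanishes on gradients. Scaling gives $J_F\lesssim|v|_B$. The balls lie in $M$ and have bounded overlap, so
$$J:=\Big(\sum_FJ_F^2\Big)^{1/2}\lesssim H^{-2}\|S_hv\|_M.\tag{3.9}$$

*Step 3: the whole block.* Write $\nabla_{\mathscr T}$ for the elementwise gradient. A piecewise polynomial $f$ of bounded degree and zero mean on $M$ satisfies the broken Poincaré inequality [1]
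$$\|f\|_M^2\lesssim L^2\Big(\|\nabla_{\mathscr T}f\|_M^2+H^{-1}\sum_F\|[f]\|_F^2\Big).$$
The constant is uniform in $M$. Indeed, nodal averaging [7] gives a continuous $\tilde f$ with
$$\|f-\tilde f\|_M^2+H^2\|\nabla_{\mathscr T}(f-\tilde f)\|_M^2\lesssim H\sum_F\|[f]\|_F^2,$$
and the Poincaré constant of the convex set $M$ is at most $L$.

Let $\omega$ be the elementwise curl of $v_j$. Choose a polynomial $p$ of degree less than $k$ such that all elementwise derivatives of $\omega-p$ have zero mean on $M$. If $k=0$, then $\omega=p=0$. The numbers $b_i=\|\nabla_{\mathscr T}^i(\omega-p)\|_M$ satisfy
$$b_k=0,\qquad b_i\lesssim L(b_{i+1}+H^{-i-2}J)\quad(i<k).$$
Thus $b_0\lesssim L^kH^{-k-1}J$.

For $\psi\in H_0^1(M)$, the trace and Friedrichs inequalities give $\sum_F\|\psi\|_F^2\lesssim H^{-1}L^2\|\nabla\psi\|_M^2$. Integrating by parts on each element, we obtain
$$|\langle\operatorname{curl}v_j-p,\psi\rangle|\lesssim(b_0+H^{-1}J)L\|\nabla\psi\|_M\lesssim(L/H)^{k+1}J\,\|\nabla\psi\|_M.\tag{3.10}$$

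*Step 4: inverting the curl.* We use the regularized Poincaré operators of Costabel and McIntosh [3]. On a domain star-shaped with respect to a ball, they satisfy $v_j=\nabla R_1v_j+R_2\operatorname{curl}v_j$. Here $R_1:L^2\to H^1$ and $R_2:H^{-1}\to L^2$ are bounded, and $R_2$ maps polynomials of degree less than $k$ into $\mathbb P_k^d$.

After translation and scaling, $B(0,\beta)\subset M\subset B(0,1)$. Then $R_2$ is the restriction of one fixed pseudodifferential operator of order $-1$, so its norm is bounded in terms of $\beta$. Consequently
$$D_M(v_j)\le\|R_2(\operatorname{curl}v_j-p)\|_M\lesssim(L/H)^{k+1}J$$
by (3.10). Now apply (3.9). ∎

The following is a version, modulo gradients, of the lower bounds for piecewise polynomial approximation in [10].

**Lemma 3.3.** *If disjoint blocks of size $L$ satisfy the norm condition in (E), then*
$$\Big(\sum_MD_M(g)^2\Big)^{1/2}\ge c_gL^{k+1},$$
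*where $c_g>0$ depends only on $\Omega,k,\beta,g$.*

*Proof.* Let $\chi=\nabla^k\operatorname{curl}g$, and normalize $g$ so that $\|\chi\|=1$. For $\lambda\in(0,1)$, take $\eta\in C_c^\infty(\Lambda)$ with $0\le\eta\le1$ and $|\nabla^i\eta|\le C_i(\lambda L)^{-i}$, equal to one at all points of $\Lambda$ farther than $\lambda L$ from the block boundaries. By convexity, $\Lambda\cap\{\eta\ne1\}$ has measure at most $d\lambda|\Omega|/\beta$.

We can therefore fix $\lambda$, independently of the blocks, so that $\int\eta|\chi|^2\ge\beta^2/2$. Fix also $\tilde\chi\in C_c^\infty(\Omega)$ with $\|\chi-\tilde\chi\|\le\beta^2/4$.

Let $\zeta=(\nabla^k\operatorname{curl})^*(\eta\tilde\chi)$, using the formal adjoint. On each block, $\zeta$ is orthogonal to $\mathbb P_k^d+\nabla H^1(M)$. Moreover, $\|\zeta\|\le CL^{-k-1}$ and $(g,\zeta)\ge\beta^2/4$. The Cauchy–Schwarz inequality gives the claim. ∎

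**Lemma 3.4 (Discrete gradients).** *Let $O$ be $\Omega$ or a block for $\mathscr T_i$, and let $v\in U_i$. There is a continuous piecewise polynomial $q$ of degree at most $k+1$ on $\mathscr T_i|_O$ with*
$$\|v-\nabla q\|_O\lesssim\operatorname{dist}_{L^2(O)}(v,\nabla H^1(O)).$$

*Proof.* Let $\nabla\phi$ be the nearest gradient. On an element $\tau$, the averaged Taylor operators satisfy $\nabla Q^{k+1}\phi=Q^k\nabla\phi$, and $Q^k$ is an $L^2(\tau)$-bounded projection onto $\mathbb P_k$. Hence
$$\|\nabla(\phi-Q^{k+1}\phi)\|_\tau=\|(I-Q^k)(\nabla\phi-v)\|_\tau\lesssim\|\nabla\phi-v\|_\tau .$$
Veeser's theorem [14] bounds the best $H^1$-seminorm error of continuous Lagrange elements by the $\ell^2$-sum of the elementwise best errors. Its constant depends only on the dimension, degree and shape regularity. It requires face-connected vertex stars, which holds because $O$ is convex. Apply it to $\phi$. ∎

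**Lemma 3.5 (Spectral gap).** *Assume (C), and let the solver be solenoidal with $h/H$ sufficiently small. Then every nonzero singular value of $T$ is at least $c\sigma$.*

*Proof.* Given $v=(v_1,v_2)$, we construct $v'\in\ker T$ with $\|v-v'\|\lesssim\sigma^{-1}\|Tv\|$.

On each block, Lemmas 3.2 and 3.4 give $p_M\in\mathbb P_k^d$ and a continuous piecewise polynomial $q_M$ on $\mathscr T_1|_M$ with
$$\|v_1-p_M-\nabla q_M\|_M\lesssim\sigma^{-1}\|Tv\|_M.$$
Let $\tilde q_M$ be the Lagrange interpolant of $q_M$ of degree $k+1$ on $\mathscr T_2|_M$. By (C), $\tilde q_M=q_M$ on $\partial M\cap\Omega$. On $M$, set
$$v_1'=p_M+\nabla q_M,\qquad v_2'=-p_M-\nabla\tilde q_M .$$
Then $v_1'+v_2'\in\nabla H^1(\Omega)$, so $Tv'=0$. Also, $\|v_1-v_1'\|\lesssim\sigma^{-1}\|Tv\|$.

Let $r=v_2-v_2'$, and let $\xi$ be its component orthogonal to $\nabla H^1(\Omega)$. By Lemma 3.4, we may add a discrete gradient to $v_2'$ so that $\|r\|\lesssim\|\xi\|$. It remains to bound $\xi$.

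Fix $0\le\eta\in C_c^\infty(\Omega)$ with $\int\eta=1$. For $\kappa=\lambda H$ with $\lambda$ small, define
$$Ar(x)=\int r((1-\kappa)x+\kappa x')\,\eta(x')\,dx'.$$
This averages $r$ over points of $\Omega$ within distance $C\kappa$ of $x$. In an element $\tau$, outside a boundary layer of relative volume $O(\lambda)$, we have $|r-Ar|\lesssim\lambda\|r\|_{L^\infty(\tau)}$. In the layer, $|r-Ar|$ is at most twice the supremum of $|r|$ over the neighbouring elements. Inverse inequalities give $\|r-Ar\|\lesssim\lambda^{1/2}\|r\|$. Fix $\lambda$ so small that $(Ar,\xi)\ge\frac34\|\xi\|^2$.

The zero extension of $\xi$ is divergence-free in $\mathbb R^d$, and $A^*\xi$ is a mollified dilation of it. By convexity, $A^*\xi\in V\cap C_c^\infty$. Put $f=-\Delta A^*\xi$. Then
$$\|A^*\xi\|\lesssim\|\xi\|,\qquad\|f\|\lesssim H^{-2}\|\xi\|,\qquad \|S_hf-A^*\xi\|\lesssim(h/H)^2\|\xi\|.$$
For small $h/H$, it follows that
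$$\tfrac12\|\xi\|^2\le(r,S_hf)=(Tv,f)-(v_1-v_1',S_hf)\lesssim(H^{-2}+\sigma^{-1})\|Tv\|\,\|\xi\| .$$
Since $\sigma\le H^2$, the lemma follows. ∎

*Proof of Theorem 3.1.* Estimate (3.4) follows from (3.7) and $\varepsilon\|e\|^2\le\mathcal E(e)^2$. For the first assertion, put $a=m-y$ and $a_h=m-\bar y_h$. Then
$$(\varepsilon+S^2)a=(\varepsilon+K)a_h=\varepsilon m.$$

Suppose $\varepsilon\le H^4$. By (3.6),
$$\mathcal E(a_h)^2=\varepsilon(-\Delta m,Sa_h)\lesssim\sqrt\varepsilon\,H^2\mathcal E(a_h).$$
Thus $\|a_h\|\lesssim H^2$, while $\|a\|\lesssim H^2$ by (2.2).

Suppose $\varepsilon\ge H^4$, and let $x=a_h-a=y-\bar y_h$. Then $(\varepsilon+K)x=(S^2-K)a$, so
$$\mathcal E(x)^2=((S-S_h)a,Sx)+(S_ha,(S-S_h)x)+\sum_i\theta_i\big((I-P_i)S_ha,(I-P_i)S_hx\big).$$
By (2.2), (3.1) and (3.6),
$$\|a\|\lesssim\sqrt\varepsilon,\qquad\|S_ha\|\lesssim\varepsilon,\qquad\sqrt\varepsilon\|x\|+\|Sx\|+\|S_hx\|\lesssim\mathcal E(x).$$
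Using (3.1) and (3.8), each term is at most $CH^2\sqrt\varepsilon\,\mathcal E(x)$. Hence $\|x\|\lesssim H^2$. ∎

*Proof of Theorem 3.2.* (a) By (3.5),
$$\|z_j+(-1)^jg\|\le C_gH_j^{k+1}+Ch^{k+1}+\mathcal E(e),\qquad \|z_1+z_2\|\lesssim H^{k+1}+\mathcal E(e).$$
The approximation constant $C_g$ does not depend on $\varrho$, because the elements are convex. Since $Tz=\varepsilon e$, (3.1) gives
$$\|S(z_1+z_2)\|\lesssim\varepsilon\|e\|+h^2H^{k+1}+h^2\mathcal E(e).$$
Apply Lemma 3.2, with the exact solver, to $z$. Together with Lemma 3.3, it yields
$$c_gL^{k+1}\le C_gH_j^{k+1}+Ch^{k+1}+C(h/H)^2L^{k+1}+C\sigma^{-1}\big(\varepsilon\|e\|+(\sigma+h^2)\mathcal E(e)\big).$$
Choose $c_0$ and $c_1$ so that the first three terms total at most half the left side. Then
$$H^{k+3}\lesssim\varepsilon\|e\|+s\,\mathcal E(e),\qquad s=\sigma+h^2\le2H^2.\tag{3.11}$$
For a solenoidal solver, Lemma 3.2 applies directly to $S_h$, and (3.11) holds with $s=\sigma$.

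Thus either $\|e\|\gtrsim H^{k+3}/\varepsilon$ or $\mathcal E(e)\gtrsim H^{k+3}/s$. In the second case, (3.7) gives
$$\|e\|\gtrsim\mathcal E(e)^2H^{-k-3}\gtrsim H^{k+3}/s^2.$$
For $k=0$ we have used here that $\mathcal E(e)\gtrsim H$, so that $\mathcal E(e)^3H^{-4}\gtrsim\mathcal E(e)^2H^{-3}$. This proves (a).

(b) Since $e\in\operatorname{Ran}T$, Lemma 3.5 gives $(\varepsilon+\sigma^2)\|e\|^2\lesssim\mathcal E(e)^2$. Now use (3.7).

(c) For a fixed mesh pair, the inner faces are exposed with some positive radius. Lemma 3.2 therefore holds for $h=0$ with a mesh-dependent constant. In (3.11), this constant multiplies only $\varepsilon\|e\|$. The operator $K$ is invertible on the finite-dimensional space $\operatorname{Ran}T$, so $\varepsilon\|e\|\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the second case in (a) applies with $s=\sigma$. ∎

*Proof of Theorem 3.3.* In the continuous game, either player can produce $y=0$, so Slater's condition holds. An equilibrium therefore satisfies $w_i=\theta_iS(y_{i,d}-t_iy)$, where $t_i-1\ge0$ is the multiplier of player $i$. With $t=\theta_1t_1+\theta_2t_2\ge1$, we obtain $y=(\varepsilon+tS^2)^{-1}S^2m$. Hence $\|y\|\le\|m\|<\gamma$, and $t_1=t_2=1$. Conversely, the solution of (2.1) is feasible, so it is an equilibrium.

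A discrete equilibrium is obtained by minimizing, over the feasible pairs, the potential (cf. [12])
$$\tfrac12\|\nu^{-1}S_h(v_1+v_2)\|^2+\sum_i\Big(\tfrac{\alpha_i}2\|v_i\|^2-\nu^{-1}(y_{i,d},S_hv_i)\Big).$$
An equilibrium with $\|y_h\|<\gamma$ would solve (3.2). By Theorem 3.2(a) with the block $\Omega$, the norm of that solution tends to infinity. So the constraint is active for small $H$.

Suppose a subsequence satisfies $y_h\rightharpoonup y^*\ne0$. The limit is orthogonal to gradients, and $S$ is compact. Hence $P_iS_hy_h\to Sy^*\ne0$ strongly. For small $H$, each player can therefore decrease $\|y_h\|$, and Slater's condition holds. There are $t_{i,h}\ge1$ with
$$w_{i,h}=\theta_iP_iS_h(y_{i,d}-t_{i,h}y_h),\qquad S_h(w_{1,h}+w_{2,h})=\varepsilon y_h .$$
Testing with $y_h$ gives $\sum_i\theta_it_{i,h}\|P_iS_hy_h\|^2\le C$. Along a further subsequence, $t_{i,h}\to t_i\in[1,\infty)$.

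In the limit, the state equation gives $y^*=m/t$, where $t=\theta_1t_1+\theta_2t_2$. Consequently
$$w_{1,h}\to w^*=\frac{\theta_1\theta_2}{t}\,S(t_2y_{1,d}-t_1y_{2,d}).$$
Lemma 3.2 gives $D_\Omega(w_{1,h})\lesssim\varepsilon\gamma H^{-k-3}\to0$. Thus $\nabla^k\operatorname{curl}w^*=0$, contrary to the hypothesis.

Hence $y_h\rightharpoonup0$. Since $y\to m$ and $\|y_h\|=\gamma$, the last assertion follows. ∎

**Remark 3.2 (A remedy).** Replacing both targets by $m$ leaves the exact unconstrained velocity unchanged. It only shifts the controls by $\mp\nu g/\varepsilon$. The discrete velocity then becomes $\bar y_h$, whose error is $O(H^2)$ for all $\varepsilon$ and all mesh pairs.

## 4 Examples

The examples below are analytical. Let $\Omega=(0,1)^2$ and assume nondegenerate targets. Let $\mathscr G_n$ be the uniform $n\times n$ grid, with every square cut along its rising diagonal. Its edges lie on the lines $\phi=i/n$, where $i\in\mathbb Z$ and $\phi\in\{x_1,\,x_2,\,x_1-x_2\}$.

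**Example 4.1 (Uniform grids).** Let the solver be solenoidal, with $h\le c_1H$.

(i) The pair $(\mathscr G_n,\mathscr G_{2n})$ satisfies (C) with $L=H$. Therefore
$$\sup_\varepsilon\|y-y_h\|\lesssim n^{-2}+n^{1-k},$$
and convergence is uniform for $k\ge2$.

(ii) Consider $(\mathscr G_n,\mathscr G_{n+1})$. Choose a closed axis-parallel square in $\Omega\setminus\{x_1=x_2\}$ on which $\nabla^k\operatorname{curl}g$ does not vanish identically. Let $M$ be the block formed by the square cells of $\mathscr G_n$ that meet it.

For large $n$, each $|\phi|$ stays away from $0$ and $1$ on $M$. Since $(n+1)i/n\equiv i/n$ modulo 1, every inner edge has distance at least $c/n$ from the parallel lines of $\mathscr G_{n+1}$. The remaining lines meet it at boundedly many points and at angles of at least $\pi/4$. Thus (E) holds with $L\asymp1$, and
$$\sup_\varepsilon\|y-y_h\|\gtrsim n^{k+3}.$$
For $k\ge1$, Theorems 3.1 and 3.2(a) also give
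$$\|y-y_h\|\to0\quad\Longleftrightarrow\quad\varepsilon\,n^{k+3}\to\infty .$$
For $k=1$, this equivalence holds with Taylor–Hood and Mini solvers too, because $h^4\le H^4$.

(iii) Consider $(\mathscr G_{n_1},\mathscr G_{n_2})$ with $h=0$, $n_1\le n_2\le2n_1$ and $n_0=\gcd(n_1,n_2)\le c_0n_1$. The lines common to both grids are exactly those of $\mathscr G_{n_0}$. Taking its triangles as blocks in Theorem 3.2(c) gives
$$\sup_\varepsilon\|e\|\gtrsim\frac{n_1^{k+3}}{\gcd(n_1,n_2)^{2k+2}} .$$

**Example 4.2 (Intermediate block sizes).** Let $n_0$ be a proper divisor of $n$. Take $\mathscr T_1=\mathscr G_n$, with the squares of side $1/n_0$ as blocks. In each block, flip the two corner diagonals whose endpoints both lie on the block boundary. Then move every vertex inside the block by $(1,-1)/(10n)$. Call the resulting mesh $\mathscr T_2$.

Every inner edge of $\mathscr T_2$ has an endpoint on no line of $\mathscr G_n$, so it overlaps no edge of $\mathscr T_1$ in a segment. Only finitely many local configurations occur up to similarity. Hence (C) holds with $L=\sqrt2/n_0$ and fixed $\varrho,\beta$. These meshes satisfy the geometric hypotheses of Corollary 3.1 whenever $n_0\le c_0n$.

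**Example 4.3 (The exponent $8/3$).** Let $k=0$ and $h=0$. For an integer $N$, put $n=N^3$ and $\ell=N^{-2}$, and take $\mathscr T_1=\mathscr G_n$. To form $\mathscr T_2$, halve the grid columns in $\Sigma=\{\sin(\pi x_1/\ell)>0\}$ and cut every rectangle along its rising diagonal.

A triangle of these meshes with horizontal leg $s$ and vertical leg $t$ has the covariance matrix
$$\Gamma=\frac1{36}\begin{pmatrix}2s^2&st\\ st&2t^2\end{pmatrix}.$$
Write $\Gamma_i$ for this piecewise constant matrix on $\mathscr T_i$. The first column of $\Gamma_1-\Gamma_2$ is $(3,1)^\top/(72n^2)$ on $\Sigma$, and zero elsewhere.

Write $g=(g^1,g^2)$, which is of class $C^2$ in $\Omega$ by interior regularity. The function $b=3\partial_1g^2+\partial_2g^2$ is not identically zero. Otherwise the boundary condition would give $g^2=0$, and incompressibility would then give $g=0$. Fix $\chi\in C_c^\infty(\Omega)$ with $\int b\chi=1$, and put
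$$\zeta_0=(-\partial_2,\partial_1)\big(\ell^3\chi\sin(\pi x_1/\ell)\big),\qquad\zeta=-\Delta\zeta_0,\qquad f=-\Delta\zeta .$$
Then $\partial_1\zeta^2=-\pi^4\ell^{-1}\chi\sin(\pi x_1/\ell)+O(1)$. The other first derivatives of $\zeta$ are $O(1)$, and its second derivatives are $O(\ell^{-2})$. Taylor expansion on each triangle gives
$$((P_1-P_2)g,\zeta)=\sum_{r=1}^2\int\nabla g^r\cdot(\Gamma_2-\Gamma_1)\nabla\zeta^r+O(n^{-3}\ell^{-2})=\Big(\frac{\pi^3}{72}+o(1)\Big)\ell^2 .$$
Here we used $n^{-2}\ell^{-1}=\ell^2$, and the fact that the positive part of the sine has mean $1/\pi$.

Since $Sf=\zeta$, the left side equals $(e,(\varepsilon+K)f)$ by (3.3). Moreover,
$$Kf=\zeta_0-\sum_i\theta_iS(I-P_i)\zeta,$$
and duality gives $\|S(I-P_i)\zeta\|\lesssim H^2\|\nabla\zeta\|\lesssim\ell^2$. Therefore $\|(\varepsilon+K)f\|\lesssim\varepsilon\ell^{-2}+\ell^2$. For large $N$ we conclude that
$$\|e\|\gtrsim\frac1{1+\varepsilon\,n^{8/3}} .$$
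Together with Theorem 3.1, this shows that the velocity converges on these meshes if and only if $\varepsilon H^{-8/3}\to\infty$.

## 5 Conclusion

For small control cost or viscosity, the accuracy of the discrete Nash equilibrium depends on how the two control meshes lie relative to each other. Under the hypotheses of Corollary 3.1, this dependence is captured by one length, the size $L$ of their common blocks. An $L^2$-norm state constraint does not remove the instability, but in the unconstrained game a shift of the targets does.

Two questions remain open. For meshes with nearly coincident faces, such as general uniform grids, we have not determined the exact order of the worst-case error. We also do not know whether the term $h^4$ in Theorem 3.2(a) is needed for Taylor–Hood elements.
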